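# Blocking Index Selection Rules for Pivot Algorithms of Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Csizmadia and Illés proved that the simplex and MBU simplex algorithms are finite with **s**-monotone index selection rules. We replace their hypothesis by a weaker one, the *blocking property*, which requires no monotonicity, and we prove a converse. For the primal and dual versions of both algorithms, a rule is blocking if and only if its finiteness survives splitting the variables into copies and adding auxiliary variables of top priority. The blocking property is also sufficient for the criss-cross algorithm, whereas a four-variable example shows that **s**-monotonicity in its original form is not. With the generalized most-often-selected-variable and last-in-first-out rules (the latter with a prescribed tie-break for criss-cross), these algorithms never repeat a basis. They therefore make fewer than $\binom nm$ pivots for $n$ variables and $m$ equations. For all $1\le m<n$ we construct a problem on which the minimal index criss-cross algorithm visits at least $\frac12\binom nm$ bases.

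**Keywords:** linear programming, pivot algorithms, anti-cycling rules, **s**-monotone index selection rules, criss-cross algorithm.

**Mathematics Subject Classification:** 90C05, 90C49.

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ of rank $m$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, consider the linear programming problem
$$\min\ c^Tx\qquad\text{subject to}\qquad Ax=b,\quad x\ge0 .$$
A pivot algorithm selects two indices in each iteration, one after the other, and exchanges them in the basis. The algorithm supplies the *candidates* for each selection, and an *index selection rule* decides among them.

The classical rules that prevent cycling are

1. the minimal index rule of Bland [2], used by Terlaky [14] in the criss-cross algorithm, and
2. the last-in-first-out (LIFO) and most-often-selected-variable (MOSV) rules of Zhang [15, 16].

Fukuda and Matsui [9] showed that the minimal index criss-cross algorithm tolerates certain reorderings of the indices during the run. Csizmadia and Illés [5] (see also [6]) unified the classical rules as **s**-monotone rules and added the generalizations GLIFO and GMOSV. Their main result, Theorem 4.6 of [5], asserts that five algorithms are finite with such rules: the primal and dual simplex algorithms, the primal and dual monotonic build-up (MBU) simplex algorithms [1], and the criss-cross algorithm. The criss-cross case is stated there without proof. Later papers apply **s**-monotone rules to linear complementarity problems [7], quadratic programming [4] and the criss-cross algorithm [3]. These are sufficient conditions for finiteness. Lower bounds for the minimal index criss-cross algorithm are due to Roos [13], who gave an exponential example, and to Fukuda and Kaluzny [8], who obtained $\Omega(n^d)$ pivots for fixed $d=n-m$.

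We improve the theorem of [5] in three ways.

1. **A weaker hypothesis.** All five algorithms are finite with every *blocking* rule (Theorem 4.2). For the four simplex-type algorithms, this class contains the **s**-monotone rules as well as non-monotone ones. For the criss-cross algorithm the statement in [5] needs a correction (Example 4.3).
2. **A converse.** For the four simplex-type algorithms, the blocking property is necessary and sufficient for *stable finiteness* (Theorem 5.1). This means finiteness under the enlargements of the variable set described in Definition 2.4.
3. **A pivot count.** GMOSV and GLIFO never repeat a basis, provided that GLIFO has a prescribed tie-break in the criss-cross algorithm (Theorem 6.1). The worst-case number of bases visited by the minimal index criss-cross algorithm lies between $\frac12\binom nm$ and $\binom nm$ for all $1\le m<n$ (Theorem 6.2).

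We write $[k]=\{1,\dots,k\}$, and $B+j$, $B-j$ for adding and deleting an element. A basis is identified with its index set $B$, and $N$ is the complement of $B$. We use four vectors of $\mathbb R^n$:

- the basic solution $x^B$;
- the reduced cost vector $\bar c^B$, which vanishes on $B$;
- for $j\in N$, the direction $d^{B,j}\in\ker A$ that equals $1$ at $j$ and vanishes on $N-j$;
- for $i\in B$, the tableau row $y^{B,i}$, which equals $1$ at $i$ and vanishes on $B-i$.

Thus $y^{B,i}_j=-d^{B,j}_i$.

**Result 1.1** (Orthogonality theorem; see [11] and [5]). *For any bases $B,B'$, any $i\in B$ and any $j\notin B'$,*
$$\langle\bar c^B,d^{B',j}\rangle=\bar c^{B'}_j,\qquad \langle y^{B,i},x^{B'}\rangle=x^B_i,\qquad \langle y^{B,i},d^{B',j}\rangle=0,$$
$$\langle\bar c^B,x^{B'}\rangle+\langle\bar c^{B'},x^B\rangle=0 .$$

The algorithms are as follows. Each stops when a required selection has no candidate.

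**Primal simplex.** The starting basis is feasible. The entering index $e$ is selected among those with $\bar c_e<0$. With $d=d^{B,e}$, the leaving index $o$ is selected among the minimizers of $x_i/|d_i|$ over $d_i<0$.

**Primal MBU simplex.** At a feasible basis, any index $g$ with $\bar c_g<0$ is taken as the *driving index*, and it is kept until it enters. With $d=d^{B,g}$, the leaving index $o$ is selected among those attaining $\vartheta=\min\{x_i/|d_i|:d_i<0\}$. With $y=y^{B,o}$, put
$$\theta_1=|\bar c_g|/y_g,\qquad\theta_2=\min\{\bar c_j/|y_j|:\bar c_j\ge0,\ y_j<0\},$$
where $\min\emptyset=\infty$. If $\theta_1\le\theta_2$, then $g$ enters (a *driving pivot*). Otherwise $e$ is selected among the indices attaining $\theta_2$.

**Criss-cross.** The first index is selected among the *infeasible* ones, those $j$ with $x_j<0$ or $\bar c_j<0$. If it is a nonbasic index $e$, then $o$ is selected among the $i$ with $d^{B,e}_i<0$. If it is a basic index $o$, then $e$ is selected among the $j$ with $y^{B,o}_j<0$.

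The **dual simplex** and **dual MBU simplex** algorithms are the primal ones applied to the dual tableau. Duality exchanges basic with nonbasic and entering with leaving, and it maps the criss-cross algorithm to itself.

Section 2 defines blocking rules, and Section 3 gives examples. Section 4 proves finiteness and Section 5 the converse. Section 6 counts pivots, and Section 7 lists what remains open.

## 2 The blocking property

**Definition 2.1** (Schedule). A *schedule* is a sequence of steps. Step $k$ consists of

- a set $B_k\subseteq[n]$ with complement $N_k$;
- indices $e_k\in N_k$ and $o_k\in B_k$, which *move* in this step, so that $B_{k+1}=B_k+e_k-o_k$;
- a *type*: *primal* if $e_k$ is selected first and $o_k$ second, and *dual* otherwise;
- a preference vector $s_k\in\mathbb R^n$.

Index $i$ *outranks* $j$ at step $k$ if $s_k(i)>s_k(j)$. A run of an algorithm *follows* the schedule if it has these bases, pivots and types, and no selected index is outranked by a candidate for the same selection.

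Ties may thus be broken arbitrarily. Like the possible pivot sequences of [5], a schedule need not come from an actual run. The primal simplex and dual MBU algorithms make only primal steps. The dual simplex and primal MBU algorithms make only dual steps.

A *tail* of a schedule is obtained by deleting finitely many initial steps, possibly none. Steps $i,\dots,j$ form a *closed segment* if $B_{j+1}=B_i$.

For finiteness only infinite schedules matter. We therefore identify a *rule* for an algorithm with the set of infinite schedules that it permits, with steps of the types used by that algorithm. If the rule computes $s_k$ from earlier pivots, these are the schedules it produces along all infinite possible pivot sequences. The algorithm is *finite* with the rule if no run follows one of them.

For a primal step put $E_k=N_k$ and $L_k=B_k+e_k$. For a dual step put $E_k=N_k+o_k$ and $L_k=B_k$. In both cases let
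$$U_k=\{j\in E_k: j=o_k\ \text{ or }\ s_k(j)>s_k(e_k)\},$$
$$V_k=\{j\in L_k: j=e_k\ \text{ or }\ s_k(j)>s_k(o_k)\}.$$

**Definition 2.2** (Blocking pair). An ordered pair $(r,t)$ of steps is *blocking* if

- (B1) $E_r\cap L_t\subseteq(U_r\cap V_t)\cup(\{e_r\}\cap\{o_t\})$;
- (B2) if the two steps have different types, then $e_r=o_t$;
- (B3) if $r$ is primal and $t$ is dual, then every index of $B_r\setminus B_t$ outranks $e_r$ at both steps.

Either step may be the earlier one. For the simplex-type algorithms only (B1) matters, and the two steps need not move a common index. The definition is self-dual: dualizing the schedule turns a blocking pair $(r,t)$ into the blocking pair $(t,r)$.

**Definition 2.3** (Blocking rule). A rule is *blocking* if every tail of each of its schedules contains a blocking pair.

A rule can be finite merely because the problem is small. For example, the simplex algorithm cannot cycle when $m=1$ [10]. Yet the primal schedule $\{1\},\{2\},\{3\},\{1\},\dots$ with all preferences equal has no blocking pair. A converse must therefore allow the problem to grow. We allow two operations: splitting each variable into copies that inherit its preference and move in turn, and adding variables of top priority.

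**Definition 2.4** (Refinement). Let $\Sigma$ be an infinite schedule whose steps all have the same type. A *refinement* of $\Sigma$ is a schedule $\Sigma'$ of that type on an index set $([n]\times[h])\cup W$, with $h\ge1$ and $W$ finite, that satisfies (R1)–(R3) below. We call $(j,\alpha)$ a *copy* of $j$, and the elements of $W$ *auxiliary*.

- (R1) Initially $(j,\alpha)$ is basic exactly when $j$ is. If the selected indices of $\Sigma'$ are listed in order and the auxiliary ones are deleted, the result is the list for $\Sigma$ with each $j$ replaced by $(j,1),\dots,(j,h)$.
- (R2) Whenever a copy makes a move belonging to step $k$ of $\Sigma$, each copy $(j,\alpha)$ has preference $s_k(j)$. The only exception is that copies of the first index of step $k$ that have already made their move outrank all other copies.
- (R3) The auxiliary indices have distinct preferences and outrank all copies. Their relative order changes only immediately after a step in which a copy moves.

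By (R3), the auxiliary indices obey a minimal index rule between moves of copies. This kind of freedom is modelled on [9].

**Definition 2.5** (Stable finiteness). A simplex-type algorithm is *stably finite* with a rule if no run, on any problem, follows a refinement of a tail of a schedule of the rule.

Taking $h=1$ and $W=\emptyset$ shows that stable finiteness implies finiteness.

## 3 Blocking index selection rules

Let $I^*$ be the set of indices that move infinitely often in a given schedule. A rule is **s**-*monotone* [5] if its schedules satisfy two requirements.

- (S1) Preferences never decrease, and a step changes only those of its two moving indices.
- (S2) There are arbitrarily late steps $r$ at which some $l\in I^*$ enters while outranked by all other nonbasic indices of $I^*$, and such that at its next move $t$ the index $l$ is outranked by all indices that moved strictly between $r$ and $t$.

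Requirement 2 of Definition 2.3 in [5] is worded in terms of the least preferred basic index of iteration $r$. Condition (S2) is the form in which the proofs of [5] use it.

The minimal index rule has constant, distinct preferences. GLIFO and GMOSV start from zero preferences. After step $k$, GLIFO sets the preferences of both moving indices to $p_k$, where $0<p_1<p_2<\cdots$. GMOSV increases them by $p_k$, where $0<p_1\le p_2\le\cdots$. By *ordered GLIFO* we mean the variant in which the second index instead receives a value strictly between $p_k$ and $p_{k+1}$.

We add a rule that need not satisfy (S1). The *counter* of an index is the number of moves it has made.

**Checkpoint rule.** Fix an infinite set $\Gamma\subseteq\mathbb N$. An index whose counter is $\gamma$ or $\gamma+1$ for some $\gamma\in\Gamma$ must be outranked by all indices with a larger counter. Otherwise $s_k$ is arbitrary.

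The set $\Gamma$ may be arbitrarily sparse. Subject to this one restriction, all preferences may be recomputed in every step, for instance from steepest-edge weights.

**Theorem 3.1.** *The following rules are blocking:*

1. *every **s**-monotone rule, and GLIFO, if all steps have the same type;*
2. *the minimal index rule, GMOSV, ordered GLIFO and the checkpoint rule, for arbitrary types.*

The proof uses two lemmas.

**Lemma 3.2.** *Let $r<t$ be consecutive moves of an index $l$. Assume the following.*

1. *Every index $j\ne l$ that has the same status (basic or nonbasic) as $l$ at step $r$, and moves in one of the steps $r+1,\dots,t$, outranks $l$ at $r$.*
2. *Every index that moves strictly between $r$ and $t$ outranks $l$ at $t$.*
3. *If $l$ is the first index of both steps, then every other index that moves in the steps $r,\dots,t-1$ outranks $l$ at both $r$ and $t$.*

*Then $(r,t)$ or $(t,r)$ is blocking. If the two steps have the same type, assumption 3 is vacuous.*

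*Proof.* By duality assume $l=e_r=o_t$, so that (B2) holds. Let $j\in E_r\cap L_t$ with $j\neq l$. Since $j$ is nonbasic after step $r$, either it moves strictly between $r$ and $t$, or $j=e_t$. Hence $j\in V_t$. Also, either $j=o_r$ or assumption 1 applies to $j$, so $j\in U_r$. This proves (B1).

The index $l$ is first in both steps exactly when $r$ is primal and $t$ is dual. In that case assumption 3 gives (B3). □

**Lemma 3.3.** *Under the minimal index rule, GMOSV and ordered GLIFO, every closed segment contains a blocking pair. The same holds for GLIFO if all steps have the same type.*

*Proof.* Let $M$ be the set of indices moving in the segment. Each of them moves there at least twice. We choose $l\in M$ and apply Lemma 3.2 to its first two moves $r<t$ in the segment. Let $l'$ be the other index moving at $r$.

For the minimal index rule, take the least preferred $l\in M$.

For GLIFO, take the index whose first move in the segment comes last. If two indices share that step, take the second. An index that has already moved in the segment outranks $l$ at $r$. This applies to all of $M\setminus\{l,l'\}$, and also to $l'$ if $l$ is the first index of step $r$. Assumption 1 follows, and assumption 2 holds because $p_k$ increases. In ordered GLIFO, if $l$ is the first index of step $r$, then $l'$ also outranks $l$ at $t$. This gives assumption 3.

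For GMOSV, let $\mu$ be the least preference on $M$ at the start of the segment. Among the indices of $M$ with this preference, choose $l$ as for GLIFO. Then $s_r(l)=\mu$, and $s_r(j)>\mu$ for $j\in M\setminus\{l,l'\}$. Also $s_r(l')\ge\mu$, with strict inequality if $l$ is the first index of step $r$. We have $s_t(l)=\mu+p_r$.

If $j\ne l'$ moves at a step $k$ with $r<k<t$, then $s_t(j)>\mu+p_k\ge s_t(l)$. If $l'$ moves at such a step, then $s_t(l')\ge\mu+p_r+p_k>s_t(l)$. Finally, if $l$ is the first index of step $r$, then $s_t(l')\ge s_r(l')+p_r>s_t(l)$. All three assumptions hold. □

*Proof of Theorem 3.1.* For an **s**-monotone rule, take $r$ in (S2) so late that only indices of $I^*$ move from then on, and apply Lemma 3.2. Every tail of an infinite schedule contains a closed segment, so Lemma 3.3 settles the rules named in it.

For the checkpoint rule, consider a tail in which only indices of $I^*$ move. Choose $\gamma\in\Gamma$ larger than all counters at its start. Let $l\in I^*$ be the last index to raise its counter from $\gamma$ to $\gamma+1$, taking the second index if two do so together. Let this happen at step $r$, and let $t$ be the next move of $l$.

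At step $r$ all other indices of $I^*$ have counter at least $\gamma+1$, except possibly the partner of $l$ when $l$ is the second index. After step $r$ they all do. At step $t$ the counter of $l$ is $\gamma+1$, while every index that moved strictly between has counter at least $\gamma+2$. So has the partner of $l$ at $r$, if $l$ was first there. Lemma 3.2 applies. □

## 4 Finiteness of pivot algorithms with blocking rules

**Proposition 4.1.** *If a run of one of the five algorithms follows a schedule, then no closed segment of the schedule contains a blocking pair.*

The proof is the orthogonality argument of [2, 14, 5], applied to a general pair of steps. Let $M$ be the set of indices moving in the segment. For each step $k$ of the segment we shall give vectors $\pi^k,\xi^k$ with
$$\pi^k_{e_k}<0,\qquad \xi^k_{o_k}<0,\qquad \pi^k\ge0\ \text{ on } U_k\cap M,\qquad \xi^k\ge0\ \text{ on } V_k\cap M. \tag{1}$$
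Suppose that $(r,t)$ is a blocking pair in the segment. Since $E_r\cap L_t\subseteq M$, condition (B1) gives
$$\sigma:=\sum_{j\in E_r\cap L_t}\pi^r_j\,\xi^t_j\ \ge0,\qquad\text{and}\qquad\sigma>0\ \text{ if } e_r=o_t. \tag{2}$$
We derive a contradiction for three of the algorithms. The other two follow by duality.

### 4.1 The primal simplex algorithm

The objective value is constant on a closed segment. Hence all its pivots are degenerate and the basic solution is constant. This solution vanishes on $M$, because each index of $M$ is nonbasic at some step.

Put $\pi^k=\bar c^{B_k}$ and $\xi^k=d^{B_k,e_k}$. Every $j$ with $\pi^k_j<0$ is a candidate to enter. Every $j\in M$ with $\xi^k_j<0$ has ratio zero and is a candidate to leave. Thus (1) holds. The two vectors are supported in $E_k$ and $L_k$, respectively. Result 1.1 now gives $\sigma=\bar c^{B_t}_{e_t}<0$, contrary to (2).

### 4.2 The primal MBU simplex algorithm

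We recall two invariants from [1], with their short proofs.

First, a pivot replaces $\bar c$ by $\bar c+\theta y$, where $\theta=\min(\theta_1,\theta_2)\ge0$. By the definition of $\theta_2$, no nonnegative reduced cost becomes negative. A driving pivot makes $\bar c_g$ zero. Any other pivot increases $\bar c_g$ by $\theta y_g$, where $y_g>0$, and leaves it negative.

Second, the point $\hat x=x^B+\vartheta d^{B,g}$ is nonnegative, and $\vartheta$ does not decrease while $g$ is kept. Nonnegativity is clear when $x^B\ge0$. Since $\hat x_o=0$, a driving pivot makes $\hat x$ the new basic solution. After any other pivot, leading to $B'$, we have $\hat x=x^{B'}+\vartheta d^{B',g}\ge0$. So the next ratio test yields a value at least $\vartheta$ and again a nonnegative point.

By the first invariant, a closed segment has no driving pivot, $g\notin M$ is fixed, and $\theta=0$ throughout. Hence $\bar c$ is constant, and so it vanishes on $M$. The value $\vartheta$ depends only on $B$ and $g$, so by the second invariant it is constant. Then $\hat x$ is constant too, and so it vanishes on $M$.

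Put $\pi^k=y^{B_k,o_k}$ and $\xi^k=d^{B_k,g}$. Every $j\in M$ with $\xi^k_j<0$ attains $\vartheta$, and every $j\in M$ with $\pi^k_j<0$ attains $\theta_2=0$. Thus (1) holds. The supports lie in $E_k$ and $L_k+g$. Result 1.1 gives $0=\langle\pi^r,\xi^t\rangle=\sigma+\pi^r_g$. Since $\pi^r_g>0$, this contradicts (2).

### 4.3 The criss-cross algorithm

For a primal step put $(\pi^k,\xi^k)=(\bar c^{B_k},d^{B_k,e_k})$. For a dual step put $(\pi^k,\xi^k)=(y^{B_k,o_k},x^{B_k})$. All negative entries belong to candidates, so (1) holds, and $\sigma=\langle\pi^r,\xi^t\rangle$. We apply Result 1.1 in three cases.

- If $r$ and $t$ have the same type, then $\sigma$ equals $\bar c^{B_t}_{e_t}$ or $x^{B_r}_{o_r}$. So $\sigma<0$, contrary to (2).
- If $r$ is dual and $t$ is primal, then $\sigma=0$. But (B2) and (2) give $\sigma>0$.
- If $r$ is primal and $t$ is dual, then again $\sigma>0$, while
$$\sigma=-\sum_{j\in B_r\setminus B_t}\bar c^{B_t}_j\,x^{B_r}_j .$$
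By (B3), each $j$ in this sum outranks the first index of both steps, so it is infeasible at neither. Hence $\sigma\le0$, a contradiction.

This completes the proof of Proposition 4.1. □

**Theorem 4.2.** *The primal and dual simplex algorithms, the primal and dual MBU simplex algorithms and the criss-cross algorithm are finite with every blocking rule.*

*Proof.* In an infinite run some basis occurs infinitely often. Any two steps after its first occurrence lie in a common closed segment. By Proposition 4.1, this tail has no blocking pair. □

The restriction to a single type in Theorem 3.1 cannot be removed for general **s**-monotone rules.

**Example 4.3.** Minimize $z=-x_1+x_2$ subject to $x_1+2x_2+x_3=3$, $x_1+x_2+x_4=1$ and $x\ge0$. With $s_{k+4}=s_k+(3,3,3,3)$, the criss-cross algorithm repeats the following four pivots forever.

| $k$ | basic variables | $z$ | $s_k$ | first, second index |
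|---|---|---|---|---|
| 1 | $x_3=3-x_1-2x_2$, $\;x_4=1-x_1-x_2$ | $-x_1+x_2$ | $(1,6,3,2)$ | 1, 3 |
| 2 | $x_1=3-2x_2-x_3$, $\;x_4=-2+x_2+x_3$ | $-3+3x_2+x_3$ | $(4,6,3,2)$ | 4, 2 |
| 3 | $x_1=-1+x_3-2x_4$, $\;x_2=2-x_3+x_4$ | $3-2x_3+3x_4$ | $(4,9,3,5)$ | 1, 3 |
| 4 | $x_2=1-x_1-x_4$, $\;x_3=1+x_1+2x_4$ | $1-2x_1-x_4$ | $(4,9,6,5)$ | 4, 2 |

These preferences satisfy (S1). They satisfy (S2) with $l=1$, $r\equiv1\pmod4$ and $t=r+2$. (For the printed wording in [5], one may take $l=4$ and $t=r+1$.) On any other pivot sequence, let the rule freeze the preferences at the first deviation, after which it is a minimal index rule.

The resulting rule is **s**-monotone and cycles. So the criss-cross assertion of [5, Theorem 4.6] fails with the definition given there. The reason is that (S2) says nothing about the partner of $l$ at step $r$, here index 3, whereas (B3) does. We make no claim about later formulations of **s**-monotonicity.

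## 5 Necessity of the blocking property

**Theorem 5.1.** *Each of the primal and dual simplex and MBU simplex algorithms is stably finite with a rule if and only if the rule is blocking.*

For the two lemmas below, fix an infinite primal schedule $\Sigma$ without blocking pairs. We first construct vectors that can serve as reduced costs and directions along $\Sigma$. We then build a problem in which they do.

The *pattern* of step $k$ is $(B_k,e_k,o_k,U_k,V_k)$. Let $K$ be the finite set of patterns of $\Sigma$. We use patterns as subscripts in place of steps. Put $h=|K|^2+1$ and $\mathcal C=[n]\times[h]$, and identify $[h-1]$ with $K\times K$.

Each $\kappa\in K$ and $\alpha\in[h]$ define two *events*. An event $\varphi$ has a moving copy $j_\varphi$ and a set $S_\varphi$ of copies that are basic just before the move.

- The *entering event* has $j_\varphi=(e_\kappa,\alpha)$ and $S_\varphi=(B_\kappa\times[h])\cup\{(e_\kappa,\beta):\beta<\alpha\}$.
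- The *leaving event* has $j_\varphi=(o_\kappa,\alpha)$ and $S_\varphi=(L_\kappa\times[h])\setminus\{(o_\kappa,\beta):\beta<\alpha\}$.

By (R1), $\Sigma$ determines an infinite sequence of events. Consecutive events move different copies, so any three consecutive events are distinct.

**Lemma 5.2.** *There are vectors $c^\varphi\in\mathbb R^{\mathcal C}$ for the entering events and $d^\varphi\in\mathbb R^{\mathcal C}$ for the leaving events with the following properties, where $\kappa$ is the pattern of $\varphi$.*

1. *$c^\varphi$ vanishes on $S_\varphi$, is negative at $j_\varphi$, and is nonnegative on $U_\kappa\times[h]$.*
2. *$d^\varphi$ vanishes outside $S_\varphi$, is negative at $j_\varphi$, and is nonnegative on $V_\kappa\times[h]$.*
3. *$\langle c^\varphi,d^\psi\rangle<-1$ for every entering event $\varphi$ and every leaving event $\psi$.*

*Proof.* We first define vectors $c^\kappa,d^\kappa$ for the patterns. Entries not specified are zero. Put $\varepsilon=1/(2n)$. Let $c^\kappa$ be $-1$ at $(e_\kappa,h)$, and $\varepsilon$ at $(j,h)$ for $j\in E_\kappa-e_\kappa$. Let $d^\kappa$ be $-1$ at $(o_\kappa,h)$, and $\varepsilon$ at $(j,h)$ for $j\in L_\kappa-o_\kappa$.

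Consider a pair $(\kappa,\mu)\in K\times K$, and put $D=E_\kappa\cap L_\mu$. If $e_\kappa\ne o_\mu$ and $D$ contains one of these two indices, then the coordinates $(j,h)$ contribute at most $-\varepsilon+n\varepsilon^2<0$ to $\langle c^\kappa,d^\mu\rangle$. For such a pair we specify nothing further.

In all other cases these coordinates contribute at most $1+n\varepsilon^2<2$. Moreover, since (B1) fails, some $j\in D\setminus\{e_\kappa,o_\mu\}$ lies outside $U_\kappa\cap V_\mu$. Choose one such $j$. At the coordinate $(j,(\kappa,\mu))$, give $c^\kappa$ and $d^\mu$ the values $-2$ and $1$ if $j\notin U_\kappa$, and the values $2$ and $-1$ otherwise. This lowers $\langle c^\kappa,d^\mu\rangle$ by $2$ and affects no other product.

Now $\langle c^\kappa,d^\mu\rangle<0$ for all pairs. For an event $\varphi$ with pattern $\kappa$, obtain $c^\varphi$ or $d^\varphi$ from $c^\kappa$ or $d^\kappa$ by subtracting a small $\delta>0$ at $j_\varphi$. Properties 1 and 2 hold, because $c^\kappa$ vanishes at $(e_\kappa,\alpha)$ and $d^\kappa$ vanishes at $(o_\kappa,\alpha)$ for $\alpha<h$. For small $\delta$ all products remain negative, and scaling gives property 3. □

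**Lemma 5.3.** *There is a problem with zero right-hand side on which a run of the primal simplex algorithm follows a refinement of $\Sigma$.*

*Proof.* **The problem.** Choose $\eta>0$ smaller than all numbers $|c^\varphi_{j_\varphi}|$. Choose $H$ larger than all entries of the vectors $c^\varphi$ and all numbers $1/|d^\varphi_{j_\varphi}|$. Define $\rho^\varphi\in\mathbb R^{\mathcal C}$ as follows.

- For an entering event, $\rho^\varphi$ equals $c^\varphi$ outside $S_\varphi$ and $-\eta$ on $S_\varphi$.
- For a leaving event, $\rho^\varphi$ equals $H$ outside $S_\varphi$, $2H$ at $j_\varphi$, and $-\eta$ on $S_\varphi-j_\varphi$.

There is a variable $x_j$ for each copy $j\in\mathcal C$. The auxiliary variables are $u_j$ for each copy, $\lambda_\varphi$ for each leaving event, and $w_\varphi$ for each event. All of these are nonnegative. We minimize $z$ subject to
$$x+u=\sum_\varphi\lambda_\varphi d^\varphi,\qquad\quad z=w_\omega-\langle\rho^\omega,u\rangle-\sum_\varphi\lambda_\varphi\quad\text{for every event }\omega. \tag{3}$$
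Eliminating $z$ gives a problem in standard form with zero right-hand side. Every basis is feasible, and every negative entry of an entering direction is a candidate to leave.

For an event $\varphi$, let $\mathcal B_\varphi$ consist of the $x_j$ with $j\in S_\varphi$, the $u_j$ with $j\notin S_\varphi$, and the $w_\omega$ with $\omega\ne\varphi$. Equations (3) determine these variables uniquely from the others, so $\mathcal B_\varphi$ is a basis. In it $w_\varphi$ has reduced cost $1$. If $\varphi$ is an entering event, the objective in terms of the nonbasic variables is
$$z=\langle c^\varphi,x\rangle+\eta\sum_{j\in S_\varphi}u_j+w_\varphi+\sum_\psi\bigl(-1-\langle c^\varphi,d^\psi\rangle\bigr)\lambda_\psi. \tag{4}$$

**The pivots.** Let $\psi$ follow $\varphi$ in the sequence of events, and put $j=j_\varphi$. We pass from $\mathcal B_\varphi$ to $\mathcal B_\psi$ by simplex pivots. To justify a pivot, it suffices to give a solution of (3) with $z<0$ that is supported on the basis and the entering variable, is positive at the entering variable, and is negative at the leaving one.

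*Suppose that $\varphi$ is an entering event.* Take $x_j=1$, $u_j=-1$, and all other entries of $x,u,\lambda$ zero. Then (3) reduces to $z=\gamma_\omega+w_\omega$ for all $\omega$, where $\gamma_\omega=\rho^\omega_j$. We have $\gamma_\varphi=c^\varphi_j<-\eta=\gamma_\psi<0$. The pivots are:

1. $x_j$ enters and $w_\psi$ leaves. Here take $w_\varphi=0$, so that $z=\gamma_\varphi<0$ and $w_\psi=\gamma_\varphi-\gamma_\psi<0$.
2. $w_\varphi$ enters and $u_j$ leaves. Here take $w_\psi=0$, so that $z=\gamma_\psi<0$ and $w_\varphi=\gamma_\psi-\gamma_\varphi>0$.

*Suppose that $\varphi$ is a leaving event,* and write $d=d^\varphi$. The first pivot is:

1. $\lambda_\varphi$ enters and $x_j$ leaves. Here take $\lambda_\varphi=1$, $x=d$, $z=-1$, and all other variables zero.

Next take $u_j=1$, $\lambda_\varphi=1/d_j<0$, all other entries of $u,\lambda$ zero, and $x=d/d_j-u$. Then $x_j=0$, and (3) reduces to $z=\gamma_\omega+w_\omega$ with $\gamma_\omega=1/|d_j|-\rho^\omega_j$.

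We claim that $1/|d_j|<\rho^\psi_j\le H$. If $\psi$ is a leaving event, then $\rho^\psi_j=H$. If it is an entering event, then $\rho^\psi_j=c^\psi_j$, and $c^\psi_jd_j=\langle c^\psi,d\rangle<-1$ because the two supports can meet only in $j$. This proves the claim. As $\rho^\varphi_j=2H$, we again have $\gamma_\varphi<\gamma_\psi<0$. Taking first $w_\varphi=0$ and then $w_\psi=0$, as before, justifies two more pivots:

2. $u_j$ enters and $w_\psi$ leaves.
3. $w_\varphi$ enters and $\lambda_\varphi$ leaves.

In both cases we arrive at $\mathcal B_\psi$, and a copy moves only in pivot 1. The resulting infinite run satisfies (R1).

**Selections of copies.** Give the copies the preferences required by (R2), below those of all auxiliary variables. When a copy enters, (4) shows that no auxiliary variable is a candidate. When a copy leaves, the direction of pivot 1 has no negative auxiliary entry. In both cases, properties 1 and 2 of Lemma 5.2 show that no candidate copy outranks the selected one.

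**Selections of auxiliary variables.** Let $\varphi,\psi,\chi$ be consecutive events and $j=j_\varphi$. After pivot 1 of $\varphi$, up to and including pivot 1 of $\psi$, rank the auxiliary variables in the decreasing order
$$w_\psi,\quad u_j,\quad\lambda_\varphi,\quad w_\chi,\quad w_\varphi,\quad\lambda_\psi,\quad\text{all others}.$$
Variables that do not exist are omitted. For the very first pivot, the entries referring to the missing predecessor are omitted as well. This order satisfies (R3).

A variable that has just left has positive reduced cost, so it is not a candidate to enter. We now check each selection against the variables ranked above it.

- When $w_\psi$ leaves, no variable is ranked above it.
- When $u_j$ enters, $w_\psi$ is basic. When $u_j$ leaves, $w_\psi$ is nonbasic.
- When $\lambda_\varphi$ leaves, $w_\psi$ is nonbasic and the direction is positive at $u_j$.
- When $w_\varphi$ enters, $w_\psi$ has just left, and $u_j,\lambda_\varphi,w_\chi$ are basic.
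- When $w_\chi$ leaves in pivot 1 of $\psi$, the direction vanishes at $w_\psi,u_j,\lambda_\varphi$.
- When $\lambda_\psi$ enters, $w_\psi$ has reduced cost $1$, and $w_\chi,w_\varphi$ are basic. Each of $u_j,\lambda_\varphi$ is basic or has just left.

So the run follows a refinement of $\Sigma$. □

*Proof of Theorem 5.1.* Suppose that the rule is blocking. Let $\Sigma$ be a tail of one of its schedules, and let $\Sigma'$ be a refinement of $\Sigma$. We show that every tail of $\Sigma'$ has a blocking pair. By duality we may assume that the type is primal.

Let $(r,t)$ be blocking in $\Sigma$. Let $r'$ be the corresponding step of $\Sigma'$ in which $(e_r,h)$ enters, and $t'$ the one in which $(o_t,h)$ leaves. By (R1), the copies in $E_{r'}$ are $(e_r,h)$ and the copies of $E_r-e_r$. The copies in $L_{t'}$ are $(o_t,h)$ and the copies of $L_t-o_t$. By (B1) and (R2), a copy in both sets either lies in $U_{r'}\cap V_{t'}$ or equals $(e_r,h)=(o_t,h)$. By (R3), an auxiliary index in both sets lies in $U_{r'}\cap V_{t'}$. So $(r',t')$ is blocking. Such pairs occur in every tail of $\Sigma'$, and by Theorem 4.2 no run follows $\Sigma'$.

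Conversely, suppose that some tail $\Sigma$ has no blocking pair. Lemma 5.3 shows that the primal simplex algorithm is not stably finite. If $\Sigma$ has dual type, the dual of that lemma gives a problem $Ax=b$, $x\ge0$ with zero objective on which the dual simplex algorithm follows a refinement of $\Sigma$.

For the primal MBU algorithm, take the same $A$ and $b$ and consider
$$\min\ -x_g\qquad\text{subject to}\qquad Ax-bx_g=0,\quad x\ge0,\quad x_g\ge0 .$$
Every basis $B$ of $A$ is feasible for this problem. We have $\bar c_g=-1$, all other reduced costs are zero, and $d^{B,g}=(x^B,1)$, where $x^B$ refers to the system $Ax=b$. So $g$ is the driving index, and along the dual simplex run $\vartheta=\theta_2=0<\theta_1$. The MBU algorithm therefore has exactly the candidates of that run. It follows the same refinement, with $g$ added as an auxiliary index that never moves. The dual MBU algorithm follows by duality. □

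## 6 The number of pivots

A finite rule that depends on the history could still return to a basis many times. The rules of Lemma 3.3 never do.

**Theorem 6.1.** *With the minimal index rule, GMOSV or ordered GLIFO, none of the five algorithms visits a basis twice, however ties are broken. For the four simplex-type algorithms the same holds with GLIFO. In all these cases there are at most $\binom nm-1$ pivots.*

*Proof.* A repeated basis gives a closed segment. It contains a blocking pair by Lemma 3.3, contrary to Proposition 4.1. □

For the minimal index rule this bound is classical. We show that the criss-cross algorithm nearly attains it.

**Theorem 6.2.** *For all $1\le m<n$ there are a problem with $n$ variables and $m$ equations and a starting basis from which the minimal index criss-cross algorithm visits at least*
$$\max\left\{\binom{n-1}{m},\binom{n-1}{m-1}\right\}\ \ge\ \frac12\binom nm$$
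*bases. In particular, its worst-case number of pivots over all problems with $n$ variables is $\Theta(2^n/\sqrt n)$.*

We make the algorithm follow the revolving-door order on subsets, a classical Gray code; see [12]. The idea of relating criss-cross paths to Gray codes goes back to Roos [13].

Put $\nu=n-1$. For $B\subseteq[\nu]$ let $\beta(k)=|B\cap[k-1]|$. For distinct sets $B,B'$ of equal size, let $k$ be the largest element of their symmetric difference, and put $B\prec B'$ if $\beta(k)$, computed for $B$, is odd. This is a linear order. Indeed, it compares the parities of $\beta(\nu),\beta(\nu-1),\dots$ lexicographically, with odd before even.

Let $p\ge0$ be the largest number with $[p]\subseteq B$. Let $q$ be the least element of $B\setminus[p]$, if there is one.

**Lemma 6.3.** *Let $1\le|B|<\nu$. If $p$ is even and $q$ either does not exist or equals $\nu$, then $B$ is last in the order. Otherwise its successor is as follows.*

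| case | successor |
|---|---|
| $p=1$ | $B-1+2$ |
| $p\ge3$ odd | $B-(p-1)+(p+1)$ |
| $p$ even, $q+1\in B$ | $B-(q+1)+(p+1)$ |
| $p=0$, $q+1\notin B$ | $B-q+(q+1)$ |
| $p\ge2$ even, $q+1\notin B$ | $B-p+(q+1)$ |

*Proof.* Among the $w$-subsets of $[k]$, those avoiding $k$ come first if $w$ is odd and last if $w$ is even. So the first $w$-subset is $[w]$ for odd $w$, and $[w-1]+k$ for even $w>0$.

A set after $B$ whose largest difference from $B$ is $k$ exists exactly when $\beta(k)$ is odd and $[k]\not\subseteq B$. The successor uses the least such $k$. It changes the membership of $k$ and replaces $B\cap[k-1]$ by the first subset of $[k-1]$ of the required size. The least $k$ is $p+1$ for odd $p$. For even $p$ it is $q+1$, provided that $q$ exists and $q<\nu$. Substitution gives the table. □

*Proof of Theorem 6.2.* It suffices to obtain $\binom\nu m$ bases. Applying this with $n-m$ in place of $m$ and dualizing then gives $\binom{\nu}{m-1}$ bases. The case $m=\nu$ is trivial, so let $m<\nu$.

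**The problem.** Let $f(\tau)$ range over the real polynomials with leading term $(-\tau)^{\nu-m}$, and let $\delta>0$ be small. In the nonnegative variables $x_0,\dots,x_\nu$, consider
$$\min\ f(0)+x_0\qquad\text{subject to}\qquad x_i=(-1)^{i-1}f(i)+\delta^ix_0\quad(i\in[\nu]).$$
Eliminating the $\nu-m$ free coefficients of $f$ leaves $m$ equations.

Let $B\subseteq[\nu]$ with $|B|=m$, and put $N=[\nu]\setminus B$. Lagrange interpolation gives
$$f(\tau)=\prod_{k\in N}(k-\tau)+\sum_{j\in N}(-1)^{j-1}(x_j-\delta^jx_0)\prod_{k\in N-j}\frac{k-\tau}{k-j}.$$
So $B$ is a basis, with rows
$$x_i=\bar b_i+\sum_{j\in N}a_{ij}x_j+g_ix_0,\qquad g_i=\delta^i-\sum_{j\in N}a_{ij}\delta^j\qquad(i\in B).$$
The numbers $\bar b_i$, $a_{ij}$ and the reduced costs $\bar c_j$ for $j\in N$ do not depend on $\delta$. Counting negative factors gives
$$\operatorname{sgn}\bar b_i=(-1)^{\beta(i)},\qquad\operatorname{sgn}\bar c_j=(-1)^{\beta(j)},\qquad\operatorname{sgn}a_{ij}=(-1)^{\beta(i)+\beta(j)}\operatorname{sgn}(j-i). \tag{5}$$
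As $\delta\to0$, the reduced cost $\bar c_0$ tends to $1$. Since $\min N=p+1$, we also have
$$g_i\sim\delta^i\quad(i\le p),\qquad\quad g_i\sim-a_{i,p+1}\,\delta^{p+1}\quad(i>p+1). \tag{6}$$
There are finitely many bases, so one small $\delta$ serves for all the sign statements below.

**Bases over $B$.** Put $(B,0)=B$, and $(B,i)=B-i+0$ for even $i$ with $2\le i\le p$. We call these the bases *over* $B$. We claim that the following statements hold at $(B,i)$, where $\beta$ always refers to $B$.

- (a) The infeasible indices are exactly the $k>i$ with $\beta(k)$ odd.
- (b) In the row of a basic index $k>i$, the coefficient of $x_i$ has the sign of $g_k$. For $j\in N$, the coefficient of $x_j$ has the sign of $a_{kj}$.
- (c) If $i\ge2$ and an infeasible nonbasic index is selected first, then $x_0$ leaves.

For $i=0$ these follow from (5). Let $i\ge2$. Then $\beta(i)$ is odd, so $\bar b_i<0$, and $g_i>0$ by (6). We substitute
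$$x_0=\Bigl(x_i-\bar b_i-\sum_{j\in N}a_{ij}x_j\Bigr)\Big/g_i .$$
The value of $x_0$ is positive. The value of another basic variable $x_k$ is $\bar b_k+|\bar b_i|\,g_k/g_i$. By (6), $g_k/g_i$ tends to $+\infty$ for $k<i$ and to $0$ for $k>i$. This gives (b), and also (a) for the basic indices.

The reduced cost of $x_i$ is $\bar c_0/g_i>0$. For $j\in N$ we have $j>i$, so $-a_{ij}$ has the sign of $\bar c_j$ by (5). Hence the new reduced cost $\bar c_j-\bar c_0a_{ij}/g_i$ has this sign too, which completes (a). If the sign is negative, then $x_0$ decreases as $x_j$ grows. Since $0$ is the least index, (c) follows.

**The run.** At $(B,i)$ the two least nonbasic indices are $i$ and $p+1$. If $i+2\le p$, then $i+2$ is the least infeasible index and $g_{i+2}>0$. The algorithm then moves to $(B,i+2)$. It thus reaches $i=p-1$ if $p$ is odd, and $i=p$ if $p$ is even.

Let $p$ be odd. The least infeasible index is now $p+1$, and it enters. For $p=1$, index $1$ leaves because $a_{12}<0$. For $p\ge3$, index $0$ leaves by (c), and the new basis is $B-(p-1)+(p+1)$.

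Let $p$ be even, and suppose that $B$ is not last in the order. The least infeasible index is $q+1$. There are three cases.

- If $q+1\in B$, then $a_{q+1,p+1}>0$ by (5), and $g_{q+1}<0$ by (6). By (b), index $p+1$ enters. The new basis is $(B-(q+1)+(p+1),\,p)$.
- If $q+1\notin B$ and $p=0$, then $q$ is the least basic index and $a_{q,q+1}<0$. The new basis is $B-q+(q+1)$.
- If $q+1\notin B$ and $p\ge2$, then the new basis is $B-p+(q+1)$ by (c).

By Lemma 6.3, the algorithm passes from any basis over $B$ to a basis over the successor of $B$. Started at the first $m$-subset, it visits a basis over each of the $\binom\nu m$ subsets in turn. These bases are distinct by Theorem 6.1. Taking $m=\lfloor n/2\rfloor$ and using the upper bound of Theorem 6.1 gives the last assertion. □

## 7 Conclusions and further research

For the simplex and MBU simplex algorithms, finiteness does not require monotone preferences. It is enough that pairs of steps satisfying (B1) keep occurring, and no weaker condition guarantees stable finiteness. For the criss-cross algorithm, conditions (B2) and (B3) give a sufficient criterion that excludes the cycle of Example 4.3.

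Three questions remain open here.

1. For the criss-cross algorithm we have proved only sufficiency. What is the exact condition for schedules of mixed type?
2. Lemma 5.3 reorders the auxiliary variables after moves of copies. Does a fixed order suffice for periodic schedules?
3. Theorem 6.2 concerns the minimal index criss-cross algorithm. How close to $\binom nm$ can the other algorithms and rules of Theorem 6.1 come?
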